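# On the rates of divergence of neural net-based classifiers without separation

Claude

*Autonomous unpublished manuscript*

*Taux de divergence des classifieurs par réseaux de neurones, sans hypothèse de séparation*

**Abstract.** Berlyand and Jabin proved that a gradient flow which stays among the "good classifiers" diverges logarithmically while its loss vanishes polynomially. We remove the separation hypothesis. For every semialgebraic network, every finite training set and every initialization, the cross-entropy approaches its limit polynomially. The parameters either converge, or their norm is equivalent to $A(\log t)^b$, or it is equivalent to $At^b(\log t)^{b'}$ with $0<b<1/2$. All these exponents are rational. A single misclassified object can force the last behavior on an open set of initial data.

**Résumé.** Nous classons les vitesses de divergence du flot gradient de l'entropie croisée pour tout réseau semi-algébrique, sans supposer les classes séparées. Le coût approche toujours sa limite à vitesse polynomiale.

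## Version française abrégée

Les taux de [1] supposent que tous les objets d'entraînement restent bien classés. Sans cette hypothèse, nous montrons que seuls trois comportements sont possibles : les paramètres $\alpha(t)$ convergent, ou $|\alpha(t)|\sim A(\log t)^b$, ou $|\alpha(t)|\sim At^b(\log t)^{b'}$, avec des exposants rationnels. Un seul objet mal classé peut provoquer le troisième. La preuve traite les petites probabilités comme des variables indépendantes, ce qui ramène les inégalités d'entropie à des énoncés de géométrie sous-analytique.

## 1. Introduction

Minimizing the cross-entropy often sends the parameters of a classifier to infinity. Berlyand and Jabin [1] estimated the speed of this divergence for deep networks, assuming that every training object remains correctly classified with a fixed margin. Lyu and Li [16] found the sharp orders for homogeneous networks once the loss is small enough to force separation, and Ji and Telgarsky [12] proved that the direction of the parameters then converges. Extensions to nearly homogeneous networks [5] and to stochastic subgradient descent [18] also assume separation. The stability of the accuracy is studied in [2].

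For linear classifiers, both the separable case [19] and the non-separable case [11] are understood. For deep networks on arbitrary data, the general results that we know are qualitative. With smooth definable activations, the flow converges or tends to infinity, with the elementary bound $O(\sqrt t)$ [13], and in the latter case its direction converges [8]; see also [21] on non-oscillation. Our purpose is to find the rates with no assumption on the data or on the trajectory.

### 1.1. The networks and their loss

Let $T$ be a finite training set with a probability measure $\nu>0$. Each $s\in T$ has a class $i(s)\in\{1,\dots,K\}$, where $K\ge2$. A network with parameters $\alpha\in\mathbb R^\mu$ produces scores $X_k(\alpha,s)$, and
$$p_k(\alpha,s)=\frac{e^{X_k}}{\sum_je^{X_j}},\qquad \bar L(\alpha)=-\sum_{s\in T}\nu(s)\log p_{i(s)}(\alpha,s).$$
To each pair $a=(s,k)$ with $k\ne i(s)$ we attach the margin $q_a=X_{i(s)}-X_k$ and the weight $w_a=\nu(s)p_k$.

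We assume that each $q_a$ is locally Lipschitz and semialgebraic. We fix a semialgebraic, locally bounded set-valued map $\partial q_a$ with nonempty values such that, along every absolutely continuous curve and almost everywhere,
$$q_a'=v_a\cdot\alpha'\qquad\text{for all }v_a\in\partial q_a(\alpha).\tag{1}$$
The Clarke subdifferential has these properties [7]. This setting allows biases, skip connections, max-pooling and continuous piecewise polynomial activations.

The networks of [1], where $D=M-1$, are
$$X^0=s,\qquad X^l=\lambda(\alpha^lX^{l-1})\quad(1\le l\le D),\qquad X=X^D,\tag{2}$$
with fully connected or convolutional layers and $\lambda(\xi)=|\xi|$ or $\xi_+$. For them, we let $\partial q_a$ be the convex hull of the outputs of backpropagation, where each $\lambda'(0)$ may take any value between the two slopes. This map satisfies (1) and contains the Clarke subdifferential [4]. As in [1, Lemma 2.1], the relation $\lambda'(\xi)\xi=\lambda(\xi)$ gives, for each layer,
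$$\alpha^l\cdot v_a^l=q_a.\tag{3}$$

### 1.2. The gradient flow

A *trajectory* is a locally absolutely continuous curve on $[0,\infty)$ such that, for almost every $t$,
$$\dot\alpha=-g,\qquad g=-\sum_aw_av_a,\qquad v_a\in\partial q_a(\alpha).\tag{4}$$
With either choice of $\partial q_a$ above, this includes all solutions of the Clarke inclusion $\dot\alpha\in-\partial\bar L(\alpha)$. Uniqueness is not needed. By (1), $\frac{d}{dt}\bar L=-|g|^2$, so the loss decreases to a limit $\ell\ge0$. We write $E=\bar L-\ell$.

### 1.3. Statement of the results

**Theorem 1.** *Every trajectory satisfies exactly one of the following as $t\to\infty$.*

(i) *The parameters converge, and $E(t)=O(t^{-1-\sigma})$ for some $\sigma>0$.*

(ii) *There are $A>0$ and a rational $b>0$ such that*
$$|\alpha(t)|\sim A(\log t)^b,\qquad E(t)=Q(t)\,\frac{b^2A^2(\log t)^{2b-2}}{t},$$
*where $Q(t)=t^{o(1)}$, $\limsup Q=1$ and $\int_3^t|Q(\tau)-1|\,\frac{d\tau}\tau=o(\log t)$.*

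(iii) *There are $A>0$ and rationals $b\in(0,\frac12)$ and $b'$ such that*
$$|\alpha(t)|\sim A\,t^b(\log t)^{b'},\qquad E(t)\sim\frac{b^2}{1-2b}\,\frac{|\alpha(t)|^2}{t}.$$

*In particular, $E(t)=O(t^{-\sigma})$ for some $\sigma>0$ in all cases.*

**Definition 2.** Following [1], let $\mathcal A_\eta=\{\alpha:\min_aq_a\ge\eta\}$ and $\mathcal A=\mathcal A_0$.

Theorem 3 of [1] assumes that $\alpha(t)$ remains in $\mathcal A_\eta$ with $\eta>0$. It gives $|\alpha|\le C\log t$ and $C^{-1}t^{-1}(\log t)^{2-2D}\le\bar L\le C/t$. The next statement places that result within Theorem 1 and extends it to $\eta=0$.

**Corollary 3.** *If $\ell=0$, then* (ii) *holds. For the networks* (2), *if $\alpha(t)\in\mathcal A$ for all large $t$, then either* (i) *holds, or* (ii) *holds with $b=1/D$. If $\alpha(t)\in\mathcal A_\eta$ for all large $t$ and some $\eta>0$, then $\ell=0$ and $\bar L\asymp t^{-1}(\log t)^{2/D-2}$.*

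The last order of magnitude is the one found in [16]. It is suggested in [1] that similar rates should persist when only a few objects are misclassified. Theorem 1 confirms that the decay is always polynomial, but the divergence need not be logarithmic.

**Theorem 4.** *Take the fully connected network* (2) *with $D=2$, inputs in $\mathbb R^2$, one hidden neuron and $K=3$. In each case below, there is a nonempty open set of initial data from which every trajectory eventually misclassifies only $e_2$ and has the stated behavior.*

(a) *If $T=\{e_1,e_2\}$, with classes $1,2$ and any weight $\nu(e_2)<1/2$, then*
$$|\alpha(t)|\sim A\,t^{1/4}(\log t)^{1/2},\qquad E(t)\sim\tfrac18A^2\,t^{-1/2}\log t.$$

(b) *If $T=\{e_1,e_2,2e_2\}$, with classes $1,2,1$ and uniform weights, then* (ii) *holds with $b=1\neq1/D$.*

**Remark 1.** Theorem 1 excludes growth like $\log\log t$, $e^{\sqrt{\log t}}$ or $\sqrt t/\log t$. Definability of the loss alone would not give the theorem: the definable potential $1/\log(e+|\alpha|^2)$ decays only like $1/\log t$ along its nonconstant gradient trajectories.

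**Remark 2.** Bounding $|\alpha|\,|g|$ from below in terms of the loss is the strategy of [1]. Case (i) is the classical argument of Łojasiewicz [3,14]. Lemma 2.1 is a form of the length estimate behind [14]. Lemma 2.5 adapts the control functions of Kurdyka, Mostowski and Parusiński [15]; see [6,10] for semialgebraic potentials at infinity. The cross-entropy is not subanalytic at infinity, and our additional ingredient is the relaxation of Section 2.2, which recovers rational exponents.

Our constants are not explicit. We also leave open whether $Q(t)\to1$ pointwise in (ii), and whether the same classification holds for stochastic gradient descent.

## 2. The proof of Theorem 1

### 2.1. Some facts from tame geometry

*Subanalytic* means globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic functions to compact boxes. *Definable* refers either to this o-minimal structure or to the one generated by the exponential [20]. We use definable choice, the monotonicity theorem with uniform bounds in families, and the following facts; see [9].

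**(T1)** If finitely many definable functions have limits in $[-\infty,\infty]$ along a sequence in a definable set, they have the same limits along a definable $C^1$ curve in that set, as its parameter $\tau\to\infty$.

**(T2)** A definable function $f(\tau)$ has a limit in $[-\infty,\infty]$, and $\tau f'\to0$ if $f$ is bounded. If $f$ is subanalytic and not eventually zero, then $f\sim c\tau^r$ and $\tau f'/f\to r$, with $c\ne0$ and $r\in\mathbb Q$.

**(T3)** If $f(\tau,y)>0$ is subanalytic, there are $r,r'\in\mathbb Q$ and $N$ such that $f\asymp\tau^ry^{r'}$ for $y\ge N$ and $\tau\ge y^N$.

To obtain (T3), note that $r(y)=\lim_\tau\tau\partial_\tau f/f$ is subanalytic with rational values, hence eventually constant. Then apply (T2) to $c(y)=\lim_\tau\tau^{-r}f$, and to the threshold in $\tau$ beyond which $f/(c(y)\tau^r)\in[1/2,2]$.

**Lemma 2.1.** *Let $\pi$, $\Phi$ and $f$ be definable maps on a definable set, with $\Phi$ bounded and $f>0$. There are a constant $C$ and finitely many positive definable functions $f_j$ with the following property. If $|f'|\le\eta f|\Phi'|$ almost everywhere along all definable $C^1$ curves in a fiber $\pi^{-1}(p)$, then*
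$$\min_j|\log f-\log f_j(p)|\le C\eta\quad\text{on that fiber.}$$

**Proof.** Let $I_p=f(\pi^{-1}(p))$. For $x\in I_p$, choose definably a point $\zeta(p,x)$ of the fiber at which $f=x$. The set $I_p$ splits into a number of points and intervals that is bounded independently of $p$, such that on each interval $\zeta$ is $C^1$ and the coordinates of $\Phi\circ\zeta$ are monotone. Hence
$$\int_{I_p}\frac{dx}x\le\eta\int_{I_p}|\partial_x(\Phi\circ\zeta)|\,dx\le C\eta.$$
Choose $f_j(p)$ definably in the $j$-th component of $I_p$, and set $f_j(p)=1$ if there is no such component. □

### 2.2. The key bounds

Fix any level $\ell\ge0$. A *point* is a pair $(\alpha,v)$ with $v_a\in\partial q_a(\alpha)$ and $0<E<1$. It determines $g$ by (4). Put
$$R=(1+|\alpha|^2)^{1/2},\qquad H=-\log E.$$
By (T2), $|q_a|+|v_a|\le CR^{N_0}$ for some $N_0\ge1$.

Call a sequence of points with $E\to0$ *sorted* if each margin either converges, in which case we write $a\in B$, or tends to $+\infty$, in which case we write $a\in U$. Margins are bounded below on sublevel sets of $\bar L$, so every sequence with $E\to0$ has a sorted subsequence. Statements about a sequence concern its late terms, and their constants may depend on the sequence.

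With $z_a=e^{-q_a}$, we have
$$\bar L=F(z):=\sum_s\nu(s)\log\Big(1+\sum_{k\ne i(s)}z_{(s,k)}\Big),\qquad w_a=z_a\partial_aF(z).$$
Let $z^B$ be $z$ with its $U$-coordinates replaced by zero, and write
$$E=\Lambda+\varepsilon,\qquad\Lambda=F(z^B)-\ell,\qquad\varepsilon=F(z)-F(z^B).$$
When $U\ne\emptyset$, let $m=\min_Uq_a$.

We now drop the relation $z_a=e^{-q_a}$ for $a\in U$. Let $Z_0$ be the set of triples $(\alpha,v,z)$ with $v_a\in\partial q_a(\alpha)$ and
$$|q_a|\le C_0,\quad z_a=e^{-q_a}\quad(a\in B),\qquad\qquad q_a\ge1,\quad0<z_a\le1\quad(a\in U).$$
For $C_0$ large, $Z_0$ contains the sequence. The exponential now appears only on a compact interval. Thus $Z_0$ is subanalytic, and so are $w_a,g,E,\Lambda,\varepsilon$, defined on $Z_0$ through $F$ by the formulas above. On $Z_0$,
$$w_a\asymp z_a,\qquad\varepsilon\asymp\sum_Uw_a,\qquad\varepsilon=\sum_Uw_a+O(\varepsilon^2).$$

Let $g^B=-\sum_Bw_a(z^B)v_a$. By (1), $\Lambda'=g^B\cdot\alpha'$ along definable curves in $Z_0$, outside finitely many parameter values. Since $w_a(z)-w_a(z^B)=O(\varepsilon)$, we have $|g-g^B|\le C\varepsilon R^{N_0}$ and
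$$-g\cdot\alpha'=-\Lambda'+\sum_Uw_aq_a'+O\Big(\varepsilon\sum_B|q_a'|\Big).\tag{5}$$

**Lemma 2.2.** *Along a sorted sequence,*
$$|\Lambda|+\sum_Uw_aq_a\le CR|g|.\tag{6}$$
*If moreover $\log R=o(H)$ and $|g|\le E^{1-o(1)}$, then $U\ne\emptyset$ and, for some $\sigma>0$,*
$$|\Lambda|\le\varepsilon^{1+\sigma},\qquad E\sim\varepsilon,\qquad H=m+O(1).\tag{7}$$

**Proof.** Let $S>0$ be the left side of (6). If (6) fails, (T1) gives a subanalytic curve in $Z_0\cap\{E>0\}$ along which $\Lambda\to0$, $\varepsilon\to0$, $q_a\to\infty$ for $a\in U$, and $R|g|=o(S)$. In particular $\varepsilon=o(S)$.

By (T2), $\tau|\alpha'|\le CR$, $\tau q_a'\to0$ for $a\in B$, and $\tau q_a'\ge cq_a$ for $a\in U$. Multiplying (5) by $\tau$ gives
$$-\tau\Lambda'+c\sum_Uw_aq_a\le o(S).$$
If $\Lambda$ is eventually positive, then $-\tau\Lambda'\ge c\Lambda$, because $\Lambda\to0$. Otherwise $-\varepsilon\le\Lambda\le0$, because $E>0$, and then $|\Lambda|+\tau|\Lambda'|=O(\varepsilon)=o(S)$. Both cases give $S=o(S)$, a contradiction.

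For (7), consider the positive subanalytic function
$$f(\tau,y)=\frac1\tau+\min\Big(1,\ \inf\{|g^B|:(\alpha,v,z)\in Z_0,\ R\le y,\ |\Lambda|=1/\tau\}\Big).$$
Fix $y$. Either $f\ge1$ for large $\tau$, or there is a subanalytic curve with $R\le y$, $|\Lambda|=1/\tau$ and $|g^B|\le f(\tau,y)$. On such a curve $\alpha$ converges, and (T2) applied to $\alpha-\lim\alpha$ gives $|\alpha'|\le\tau^{-1-\sigma_0}$ for some $\sigma_0>0$. Then $\tau^{-2}=|\Lambda'|\le|g^B||\alpha'|$ gives $f\ge\tau^{\sigma_0-1}$.

The exponent $r$ in (T3) therefore exceeds $-1$. So there are $\theta\in(0,1)$ and $N$ such that $f\ge y^{-N}\tau^{-\theta}$ for $y\ge N$ and $\tau\ge y^N$.

Along our sequence, (6) gives $|\Lambda|+\varepsilon\le E^{1-o(1)}$, and hence $|g^B|\le E^{1-o(1)}$. When $\Lambda\ne0$, we may take $\tau=1/|\Lambda|$ and $y=\max(R,N)=E^{-o(1)}$. This yields
$$|\Lambda|^\theta\le y^N(|\Lambda|+|g^B|)\le E^{1-o(1)}.$$
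Thus $|\Lambda|\le E^{1+2\sigma}$ for some $\sigma>0$. It follows that $E\sim\varepsilon\asymp e^{-m}$, which proves (7). □

We deduce entropy–entropy dissipation inequalities that require no separation.

**Lemma 2.3.** *There are $c\in(0,\frac12)$, $\delta>0$ and $N$ such that, at every point with $E\le\delta$,*
$$R|g|\ge cE,\tag{8}$$
$$R|g|\ge cEH\quad\text{if }H\ge N\log R,\tag{9}$$
$$|g|\ge E^{1-c}\quad\text{if }H\ge R^{N_0+1}.\tag{10}$$

**Proof.** If one of these fails for all choices of constants, take counterexamples with $c=\delta=1/N=1/n$ and extract a sorted subsequence. For (8), this contradicts (6), since $E\le|\Lambda|+C\sum_Uw_aq_a$. For (9) and (10), the counterexamples satisfy the hypotheses of (7). In the case of (9), we obtain $EH\asymp\varepsilon m\le CR|g|$, a contradiction. In the case of (10), we obtain $H\le CR^{N_0}\le CH^{N_0/(N_0+1)}$, although $H\to\infty$. □

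### 2.3. The rational exponents

We next examine the sequences along which (8) or (9) is sharp up to a constant.

**Lemma 2.4.** *Consider a sorted sequence with $R\to\infty$.*

(a) *If $\log R=o(H)$ and $R|g|=O(EH)$, then $H\asymp R^d$ along a subsequence, for a rational $d>0$.*

(b) *If $H\asymp\log R$ and $R|g|=O(E)$, then $E\sim\Lambda$. Moreover $E\asymp R^{-\kappa}H^\beta$ along a subsequence, for rationals $\kappa>0$ and $\beta$.*

**Proof.** (a) Here (7) holds, and $w_a\le C\varepsilon e^{-(q_a-m)}$ for $a\in U$. The sequence therefore lies in a subanalytic subset of $Z_0$ of the form
$$R|g|\le C\varepsilon m,\qquad|\Lambda|\le\varepsilon^{1+\sigma},\qquad w_a(1+q_a-m)^2\le C\varepsilon\quad(a\in U).$$
Take a definable curve in this set with $R$ constant. Write $q_a'=m'+(q_a-m)'$ in (5) and divide by $\sum_Uw_a\asymp\varepsilon$. This gives
$$|m'|\le C\Big(m\frac{|\alpha'|}R+\frac{|\Lambda'|}\varepsilon+\sum_U\frac{|(q_a-m)'|}{(1+q_a-m)^2}+\sum_B|q_a'|\Big)\le Cm|\Phi'|,$$
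where $\Phi$ is the bounded definable map
$$\Phi=\Big(\frac\alpha R,\ |\Lambda|^{\sigma/(1+\sigma)},\ \Big(\frac1{1+q_a-m}\Big)_{a\in U},\ (q_a)_{a\in B}\Big),$$
and we have taken $\sigma$ rational. Lemma 2.1, with $\pi=R$ and $f=m$, gives $m\asymp f_j(R)$ along a subsequence. We conclude by (T2). The exponent is positive because $m\to\infty$.

(b) By (6), $\sum_Uw_aq_a=O(E)$. Hence $\varepsilon=o(E)$, $\Lambda\sim E$, and $q_a\ge H$ for $a\in U$. We also have $w_aq_a^2\le CHE$ for $a\in U$. For $q_a\le2H$ this follows from (6), and for $q_a>2H$ it follows from $w_a\le Ce^{-q_a}$.

Add a variable $y\ge1$, equal to $H$ on the sequence. The sequence then lies in a subanalytic subset of $Z_0\times[1,\infty)$ of the form
$$\Lambda>0,\qquad\varepsilon+R|g|\le C\Lambda,\qquad q_a\ge y,\quad w_aq_a^2\le Cy\Lambda\quad(a\in U).$$
Along curves in this set with $R$ and $y$ constant, (5) gives $|\Lambda'|\le C\Lambda|\Phi'|$, now with the bounded map
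$$\Phi=\big(\alpha/R,\ (y/q_a)_{a\in U},\ (q_a)_{a\in B}\big).$$
Lemma 2.1, with $\pi=(R,y)$, gives $\Lambda\asymp f_j(R,H)$ along a subsequence. Since $H\asymp\log R$, (T3) applies, and $\kappa=\lim H/\log R>0$. □

### 2.4. From a sequence of times to all times

**Lemma 2.5.** *Let $\psi(H)$ be $\log H$ or $H+\beta\log H$, let $\kappa>0$, and put $\Psi=\psi(H)-\kappa\log R$. Consider a trajectory with $E>0$, $E\to0$ and $R\to\infty$. If $\Psi$ is bounded along some sequence $t_n\to\infty$, then $\Psi$ has a finite limit. Moreover, for almost every $t\to\infty$,*
$$R|g|\ge(\kappa-o(1))\,E/\psi'(H).\tag{11}$$

**Proof.** Here we use the structure generated by the exponential. Put $u=\alpha/R$ and $G=-\psi'(H)Rg/E$. Along the trajectory,
$$\dot\Psi=\frac E{\psi'(H)R^2}\big(|G|^2-\kappa\,u\cdot G\big).\tag{12}$$
Fix $C_1$. Let $Z$ be the definable set of points with $|\Psi|\le C_1$ and $R$ large, so that $\psi'(H)>0$. Let $Z^-=Z\cap\{|G|^2\le\kappa\,u\cdot G\}$.

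Consider a definable curve in $Z$ with $R\to\infty$, parametrized by $\tau=R$. By (T2), $\alpha'=u+\tau u'=u+o(1)$, and $G\cdot\alpha'-\kappa=\tau\Psi'\to0$. Thus
$$G\cdot u=\kappa+o(1+|G|).$$
Since $|u|\le1$, this gives $\liminf|G|\ge\kappa$. If the curve lies in $Z^-$, then also $|G|\le\kappa$, and so $|G-\kappa u|\to0$. By (T1), these conclusions hold uniformly as $R\to\infty$, on $Z$ and on $Z^-$ respectively.

Along a curve in $Z^-$ with $R$ constant, $u\cdot u'=0$, and so $\Psi'=(G-\kappa u)\cdot u'$. Apply Lemma 2.1 with $f=e^\Psi$, $\Phi=u$, $\pi=R$ and $\eta=\eta(R)\to0$. Each $f_j(R)$ has a limit, so $\Psi$ has only finitely many limit values on $Z^-$ as $R\to\infty$.

Suppose that $\liminf\Psi<\limsup\Psi$ along the trajectory. For $C_1$ large, we can choose a nontrivial compact interval $I\subset(-C_1,C_1)$ that lies strictly between these two numbers and avoids those finitely many values. By (12), $\dot\Psi>0$ at almost every late time at which $\Psi\in I$. Hence $\Psi$ cannot cross $I$ downward at late times, a contradiction.

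So $\Psi$ has a limit, which is finite by hypothesis. The trajectory eventually stays in $Z$ for a suitable $C_1$, and (11) follows. □

### 2.5. The end of the proof of Theorem 1

Let $\ell$ be the limit of the loss. If $E$ vanishes in finite time, the trajectory is constant afterwards. Otherwise $H$ increases to infinity. We consider only late times, at which Lemma 2.3 applies. Since $|\dot R|\le|g|$,
$$\dot H=\frac{|g|^2}E\ge\frac{R|g|}E\,\frac{|\dot R|}R,\tag{13}$$
and the Cauchy–Schwarz inequality gives
$$(R(t')-R(t))^2\le(t'-t)(E(t)-E(t'))\qquad(t<t').\tag{14}$$

*The convergent case.* Suppose that $H\ge(2R)^{N_0+1}$ at a time $t_1$ so late that $E(t_1)^c<c$. As long as $R\le2R(t_1)$, (10) gives $|\dot\alpha|\le-E^{c-1}\dot E$. The length travelled is then at most $E(t_1)^c/c<1$, so $R$ never reaches $2R(t_1)$. Thus $\alpha$ converges, and $\dot E\le-E^{2-2c}$ gives $E=O(t^{-1/(1-2c)})$. This is (i).

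From now on we may assume that $H\le(2R)^{N_0+1}$ for large $t$. In particular $R\to\infty$.

*The logarithmic case.* Suppose that $H>N\log R$ at a time so late that $cH\ge N$. By (9) and (13), $H-N\log R$ is nondecreasing while it is positive, so it remains positive. Then $\log H-c\log R$ is nondecreasing, and $\log R=o(H)$.

If $R|g|\ge(N_0+2)EH$ held at almost all late times, (13) would give $H\ge c'R^{N_0+2}$, which is excluded. So there is a sorted sequence on the trajectory with $R|g|=O(EH)$. We call it a *slow sequence*. Lemma 2.4(a), followed by Lemma 2.5 with $\psi=\log$ and $\kappa=d$, gives $R\sim AH^b$, where $b=1/d$.

By (11), $\dot H\ge(1-o(1))(bA)^{-2}e^{-H}H^{2-2b}$. Integrating,
$$e^HH^{2b-2}\ge(1-o(1))\,t/(bA)^2.\tag{15}$$
In particular $H\ge(1-o(1))\log t$. Conversely, fix $\theta\in(0,1)$ and apply (14) with $H(t)=\theta H(t')$. The left side tends to infinity, so $t'\ge e^{\theta H(t')}$ for large $t'$. Hence $H\sim\log t$. This proves $R\sim A(\log t)^b$ and $Q=t^{o(1)}$, and (15) gives $\limsup Q\le1$.

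Let $\chi(t)=t(\log t)^{1-b}$ and $\omega(t)=(\log t)^b$. Integration by parts gives
$$\int_3^t\chi|g|^2\le C+\int_3^t\chi'E=bA^2\int_3^tQ\,d\omega+o(\omega(t)),$$
while $\int_3^t\chi^{-1}\sim\omega(t)/b$. Since $\int_3^t|g|\ge(A-o(1))\omega(t)$, the Cauchy–Schwarz inequality yields $\int_3^tQ\,d\omega\ge(1-o(1))\omega(t)$. Therefore $\limsup Q=1$ and $\int_3^t|Q-1|\,d\omega=o(\omega(t))$.

For fixed $\theta\in(0,1)$, the measures $d\omega/\omega(t)$ and $d\tau/(\tau\log t)$ are comparable on $[t^\theta,t]$. The interval $[3,t^\theta]$ contributes $O(\theta\log t)$ to $\int|Q-1|\,d\tau/\tau$. Letting $\theta\to0$ completes (ii).

*The polynomial case.* It remains to treat the case where $H\le N\log R$ for all large $t$. By (8) and (13), $H-c\log R$ is nondecreasing, so $H\asymp\log R$. By (13), the inequality $R|g|\ge(N+1)E$ cannot hold at almost all late times. So there is a sorted sequence on the trajectory with $R|g|=O(E)$, which we again call slow.

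Lemma 2.4(b), followed by Lemma 2.5 with $\psi=H+\beta\log H$, gives
$$R^\kappa\sim\gamma\,e^HH^\beta\quad\text{for some }\gamma>0.\tag{16}$$
Put $J(H)=e^H(\gamma e^HH^\beta)^{2/\kappa}$. Then $J\sim R^2/E$ and $J'/J\to1+2/\kappa$. By (11),
$$\frac d{dt}J(H)\ge\kappa(\kappa+2)-o(1).$$
For the reverse bound, fix $\theta>0$ and let $H(t')=H(t)+\theta$. By (14) and (16),
$$\frac{J(H(t'))-J(H(t))}{t'-t}\le\frac{(e^{\theta(1+2/\kappa)}-1)(1-e^{-\theta})}{(e^{\theta/\kappa}-1)^2}+o(1).$$
The fraction on the right tends to $\kappa(\kappa+2)$ as $\theta\to0$, and $J$ varies by a factor $e^{O(\theta)}$ on each such interval. Summing over consecutive intervals and letting $\theta\to0$, we obtain
$$R^2/E\sim\kappa(\kappa+2)\,t.$$
Consequently $H\sim\frac\kappa{\kappa+2}\log t$, and (16) gives $R^{\kappa+2}\sim\gamma\kappa(\kappa+2)\,tH^\beta$. This is (iii), with $b=1/(\kappa+2)$ and $b'=\beta b$. □

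## 3. The proofs of Corollary 3 and Theorem 4

### 3.1. Good classifiers

If $\ell=0$, then (i) is impossible because $\bar L>0$. Every sorted sequence has $B=\emptyset$ and $\Lambda=0$, so Lemma 2.4(b) excludes (iii).

Now take a network (2), and suppose that $\alpha(t)\in\mathcal A$ for large $t$. By (3),
$$-\alpha\cdot g=D\sum_aw_aq_a,\tag{17}$$
and all the terms are nonnegative. If the trajectory is unbounded, then $\alpha\cdot g\to0$ along a slow sequence, so $q_a\to0^+$ for $a\in B$. Thus $z^B\le\lim z$ in each coordinate. Since $F$ is increasing and $F(\lim z)=\ell$, we get $\Lambda\le0$. This excludes (iii).

In case (ii), put $d=1/b$. Along a slow sequence, $H\sim m\le CR^D$, so $d\le D$. For any $d'>d$, we have $\log H-d'\log R\to-\infty$. By (13), there is then a sorted sequence on the trajectory with $R|g|\le d'EH$. Along it, (7) and (17) give $R|g|\ge(D-o(1))EH$. Hence $d'\ge D$, and so $d=D$.

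Finally, suppose that $\alpha(t)\in\mathcal A_\eta$ with $\eta>0$. On a bounded trajectory, (17) would bound $\frac d{dt}|\alpha|^2$ below by a positive constant, so (ii) holds. No margin can tend to zero, so a slow sequence has $B=\emptyset$, and $\ell=0$. The upper bound on $\bar L$ is part of (ii). The lower bound follows from $|g|\le C\bar LR^{D-1}$, which gives $\frac d{dt}\bar L^{-1}\le C(\log t)^{2-2/D}$. □

### 3.2. One misclassified object

We treat both parts of Theorem 4 together, with $\nu(2e_2)=0$ in (a). Put
$$h_i=\lambda(\alpha^1_i),\qquad x=\lambda(\alpha^2_1)-\lambda(\alpha^2_2),\qquad y=\lambda(\alpha^2_2)-\lambda(\alpha^2_3),$$
and let $m_1=xh_1$, $m_2=yh_2$ and $\xi=xh_2$. Then
$$\bar L=\nu(e_1)\log\big(1+e^{-m_1}+e^{-m_1-yh_1}\big)+\Theta(\xi,e^{-m_2}),$$
$$\Theta(\xi,z)=\nu(e_2)\log(1+e^\xi+z)+\nu(2e_2)\log\big(1+e^{-2\xi}(1+z^2)\big).$$

Let $\varphi=\Theta(\cdot,0)$. In (a), $\varphi$ is increasing, and $x\le0$ forces $\bar L\ge\nu(e_1)\log2>\varphi(0)$. We set $\xi_*=0$ in this case. In (b), $\varphi$ is coercive, with $\varphi''>0$ and $\varphi'(0)<0$, and we let $\xi_*>0$ be its minimizer.

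Taking $x,h_2>0$ with product close to $\xi_*$, and then $y$ and $h_1$ large, shows that $\ell:=\inf\bar L=\varphi(\xi_*)$. This infimum is not attained, and $\bar L\to\ell$ forces
$$\xi\to\xi_*,\qquad m_1\to\infty,\qquad m_2\to\infty.$$

Start in the open set $\{\bar L<\ell+\delta\}$, with $\delta$ given by Lemma 2.3. Then $E\to0$. Otherwise (8) and (13) would keep $R$ bounded and $|g|$ bounded away from zero, contradicting $\int|g|^2<\infty$. So (ii) or (iii) holds. Eventually $x,y,h_1,h_2>0$, only $e_2$ is misclassified, and $\Lambda=\varphi(\xi)-\ell$.

We have $x/y=\xi/m_2\to0$ and $h_2/h_1=\xi/m_1\to0$. By (3), $|\alpha^2|^2-|\alpha^1|^2$ is constant. Also $\alpha^2_3$ stays bounded, because $\alpha^2_3\dot\alpha^2_3=-\sum_s\nu(s)p_3X_3\le0$. Therefore
$$y\asymp h_1\asymp R,\qquad x+h_2=o(R),\qquad\xi=\frac{m_1m_2}{yh_1}\asymp\frac{m_1m_2}{R^2}.\tag{18}$$

The components of $g$ along $\alpha^2_1$ and $\alpha^1_2$ are $\pm\partial_x\bar L$ and $\pm\partial_{h_2}\bar L$. Put $W=\xi\,\partial_\xi\Theta(\xi,e^{-m_2})$. Differentiation gives $x\partial_x\bar L=W-W_1$ and $h_2\partial_{h_2}\bar L=W-W_2$, where $W_i\asymp m_ie^{-m_i}$. By (18),
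$$W-W_i=o(R|g|),\qquad i=1,2.\tag{19}$$

In (a), $E\ge\Lambda\asymp\xi\ge cR^{-2}$, which excludes (ii). Along a slow sequence, $W\asymp\xi\asymp E$ and $R|g|=O(E)$. So (19) gives $W_i\asymp E$, and hence $m_i\sim H$. By (18), $E\asymp H^2/R^2$. Thus $\kappa=\beta=2$, that is, $b=1/4$ and $b'=1/2$.

In (b), suppose that (iii) holds. Along a slow sequence, $W_i=O(E)$ by (6), so $\varphi'(\xi)=O(E)$ by (19). Then $\Lambda=O(E^2)$, contradicting $\Lambda\sim E$. Hence (ii) holds. Along a slow sequence, (7) gives $\min(m_1,m_2)=H+O(1)$, so $\max_iW_i\asymp EH$, while (19) gives $W_1-W_2=o(EH)$. Thus $m_1\sim m_2\sim H$. Since $\xi\asymp1$, (18) gives $H\asymp R$, and $b=1$. □
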